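\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage[ruled]{algorithm}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{A Short Proof of the Capacity Formula for Binary ``Beam-Pointing'' Channels with Block Memory and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary beam-pointing channel, a transmitter illuminates at most $B$ of $M$ directions per slot and learns through noiseless feedback whether it has hit the receiver. The receiver's direction is uniform, known at the receiver, and redrawn independently every $L$ slots. Li and Caire gave a recursive formula for the capacity of this channel. We give a short proof of their formula for all positive integers $M$, $B$ and $L$. The converse is a union bound along the all-zero feedback sequence. It bounds each slot separately for every strategy, so it needs no dynamic programming and no optimization over input distributions. A probing rule with two cases meets all these bounds at once, with no rounding or divisibility condition. The only outside tools are Fano's inequality and Shannon's coding theorem for memoryless channels.
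\end{abstract}

\section{Introduction}
\label{sec:intro}
A millimeter-wave link works only when a narrow beam points at the receiver. In joint communication and sensing (JCAS), the transmitter looks for this direction with the same signals that carry its data. Li and Caire \cite{LC22} modeled this situation by the binary beam-pointing (BBP) channel, an instance of Kramer's channels with in-block memory (iBM) \cite{Kramer}, and determined its capacity under a peak cost constraint. Later papers treat state estimation \cite{LC-ITW,LC-IT} and secrecy \cite{secrecy} in the same model.

The difficulty is that an input affects both the present output and what the transmitter knows later. One must rule out that a sacrifice in an early slot is more than repaid afterwards. The converse in \cite{LC22} starts from Kramer's multi-letter formula, appeals to Bellman's principle, optimizes the first input distribution, and then tracks the output distribution by induction on the block length. The scheme in \cite{LC22} probes sets of precomputed sizes, with a rounding step when these sizes are not integers. The formula and a refined version of the scheme are restated in \cite{secrecy}, which refers to the journal paper \cite{LC-IT} for the proof. The text of \cite{LC-IT} was not available to us, so our comparisons are with \cite{LC22,LC-ITW,secrecy}.

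\paragraph*{Contribution} We reprove \cite[Theorem 2]{LC22} from the definition of a code, for any number of directions, any block length and any positive integer peak cost $B$. The proof rests on two observations.
\begin{itemize}
\item Whatever the transmitter does, a run of misses is at least as likely as under a sweep of $B$ new directions per slot, and the next slot is at most as likely to end it. While more than $2B$ directions would remain unswept, both effects lower the output entropy. Each slot can therefore be bounded with no assumption on the earlier ones.
\item Once at most $2B$ candidate directions remain, they can be split into two admissible sets. A fair choice between the two gives a fair output bit, even if their sizes differ.
\end{itemize}

The formula and the design of probing at random and then splitting are due to Li and Caire. So is the bound on the probability of a first hit in a given slot, which appears in \cite{LC22} and \cite[Eq.~(13c)]{LC-ITW}; see Remark~\ref{rem:hit}. Treating a code tree as one input letter is a standard device that goes back to Shannon; see \cite{Kramer}. Testing $B$ items at a time until at most $2B$ remain, and then bisecting, is a classical strategy for search with small sets \cite{Katona,Aigner}; see \cite{smallsets} for recent work on that problem. Our contribution is the shorter argument.

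\paragraph*{Organization} Section~\ref{sec:model} defines the channel. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:num} evaluates the formula in one case, and Section~\ref{sec:concl} concludes.

\paragraph*{Notations} We write $[n]=\{1,\dots,n\}$ and $Y^j=(Y_1,\dots,Y_j)$. The string of $j$ zeros is $0^j$, and $Y^0=0^0$ is the empty string. The binary entropy function is $h$. Logarithms are to base 2.

\section{System Model}
\label{sec:model}
Fix positive integers $M$, $B$ and $L$. Transmission occupies $\ell$ blocks of $L$ slots, and $n=\ell L$. The states $S_1,\dots,S_\ell$ are independent and uniform on $[M]$. In slot $j$ of block $i$ the transmitter chooses a set $X_{i,j}\subseteq[M]$ with $|X_{i,j}|\le B$, and the output is
\begin{align}
Y_{i,j}=\mathbf{1}\{S_i\in X_{i,j}\}.
\end{align}
The transmitter sees this output before the next slot. The states are revealed only to the receiver. This is the model of \cite{LC22}, with the one-hot state vector written as an index and the binary input vector written as its support.

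\begin{definition}
A code of rate $R$ and length $n$ has a message $W$, uniform on $[\lceil 2^{nR}\rceil]$ and independent of the states. Its encoder maps $W$ and all earlier outputs, including those of earlier blocks, to a set $X_{i,j}$ of size at most $B$. Its decoder estimates $W$ from $(Y^n,S^\ell)$. The capacity $C$ is the supremum of the rates $R$ for which the error probability $P_e$ can be made to vanish as $\ell\to\infty$.
\end{definition}

\begin{definition}
A code tree is a family $\mathbf A=(A_u)$ of subsets of $[M]$ of size at most $B$, indexed by the binary strings $u$ of length less than $L$. Used in a block with state $S$, it produces the outputs
\begin{align}
Y_j=\mathbf{1}\{S\in A_{Y^{j-1}}\},\qquad j\in[L].
\end{align}
\end{definition}

Thus $A_u$ is the set sent after feedback $u$. We omit the block index when only one block is involved.

\section{Main Results}
\label{sec:main}
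\begin{theorem}[Li and Caire \cite{LC22}]
\label{thm}
Let $M,B,L$ be positive integers, and define recursively
\begin{align}
r_j=M-\sum_{k<j}c_k,\qquad c_j=\min\Big(\frac{r_j}{2},B\Big).
\label{eq:rec}
\end{align}
The capacity of the BBP channel of Section~\ref{sec:model} is $C=\frac1L\sum_{j=1}^L R_j$, where
\begin{align}
R_j=\frac{r_j}{M}\,h\Big(\frac{c_j}{r_j}\Big)+1-\frac{r_j}{M}.
\label{eq:R}
\end{align}
\end{theorem}

We first unwind the recursion. Put
\begin{align*}
m_j=M-(j-1)B.
\end{align*}
As long as $m_j>2B$, we have $r_j=m_j$ and $c_j=B$. From the first $j$ with $m_j\le 2B$ onward, we have $0<r_j\le 2B$ and hence $c_j=r_j/2$. Therefore
\begin{align}
R_j=\begin{cases}
1-\dfrac{m_j}{M}\Big(1-h\Big(\dfrac{B}{m_j}\Big)\Big), & m_j>2B,\\[2mm]
1, & m_j\le 2B.
\end{cases}
\label{eq:explicit}
\end{align}

\subsection{Converse}

\begin{lemma}
\label{lem:upper}
If $S$ is uniform on $[M]$ and $\mathbf A$ is any random code tree independent of $S$, then $H(Y_j|Y^{j-1})\le R_j$ for every $j\in[L]$.
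\end{lemma}

\begin{IEEEproof}
Since $Y_j$ is binary, we may assume $m_j>2B$. The first 1 can occur in slot $k$ only if $S\in A_{0^{k-1}}$. This set has at most $B$ elements and is independent of $S$, so
\begin{align}
\PP(Y^{k-1}=0^{k-1},\,Y_k=1)\le \frac BM,\qquad k\in[L].
\label{eq:hit}
\end{align}
Let $q=\PP(Y^{j-1}=0^{j-1})$ and $p=\PP(Y_j=1\,|\,Y^{j-1}=0^{j-1})$. Summing \eqref{eq:hit} over $k<j$ gives $q\ge m_j/M$. Taking $k=j$ gives $qp\le B/M$, so $p\le B/m_j<1/2$. On every other history $Y_j$ has entropy at most 1, and $h$ is increasing on $[0,1/2]$. Hence
\begin{align*}
H(Y_j|Y^{j-1})&\le 1-q\big(1-h(p)\big)\\
&\le 1-\frac{m_j}{M}\Big(1-h\Big(\frac{B}{m_j}\Big)\Big)=R_j.
\end{align*}
\end{IEEEproof}

Now take any code. In block $i$ the encoder follows a code tree determined by $W$ and the outputs of earlier blocks. This tree is a function of $(W,S^{i-1})$ and so is independent of $S_i$. Thus Lemma~\ref{lem:upper} applies to every block. By Fano's inequality and the independence of $W$ and $S^\ell$,
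\begin{align*}
nR(1-P_e)-1&\le I(W;Y^n|S^\ell)\le H(Y^n)\\
&\le\sum_{i=1}^{\ell}\sum_{j=1}^L H(Y_{i,j}|Y_{i,1},\dots,Y_{i,j-1})\\
&\le \ell\sum_{j=1}^L R_j .
\end{align*}
Dividing by $n$ and letting $\ell\to\infty$ with $P_e\to0$ gives $C\le\frac1L\sum_j R_j$.

\subsection{Achievability}

Algorithm~\ref{alg} maintains the set $D$ of directions consistent with the feedback. Making its random choices in advance, with independent randomness for each feedback string, turns it into a random code tree $\mathbf A$ independent of $S$.

\begin{algorithm}[h]
\caption{Probing rule for one block}
\label{alg}
\begin{algorithmic}[1]
\State $D\gets[M]$
\For{$j=1,\dots,L$}
  \If{$|D|>2B$}
    \State Let $X$ be a uniformly random $B$-subset of $D$.
  \Else
    \State Split $D$ into two parts, possibly empty, each of size at most $B$. Let a fair coin select one part as $X$.
  \EndIf
  \State Send $X$ and observe $Y_j$.
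  \State Set $D\gets X$ if $Y_j=1$, and $D\gets D\setminus X$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:lower}
For this tree, $H(Y_j|Y^{j-1},S)=R_j$ for every $j\in[L]$.
\end{lemma}

\begin{IEEEproof}
Condition on $S=s$. The set $D$ always contains $s$. Given all earlier inputs and outputs, $Y_j=1$ therefore has probability $B/|D|$ if $|D|>2B$. Otherwise it has probability $1/2$, because exactly one of the two parts contains $s$.

The set $D$ never grows. An output 1 leaves at most $B$ elements in it, and while $|D|>2B$ an output 0 removes exactly $B$. So $|D|>2B$ at the start of slot $j$ if and only if $m_j>2B$ and $Y^{j-1}=0^{j-1}$, and in that case $|D|=m_j$.

Consequently, given $Y^{j-1}$, the output $Y_j$ is a fair bit unless $m_j>2B$ and $Y^{j-1}=0^{j-1}$. In that case its entropy is $h(B/m_j)$, and the history has probability
\begin{align*}
\prod_{k<j}\Big(1-\frac{B}{m_k}\Big)=\prod_{k<j}\frac{m_{k+1}}{m_k}=\frac{m_j}{M}.
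\end{align*}
Averaging over the histories gives \eqref{eq:explicit} for every $s$.
\end{IEEEproof}

Regard one block as one use of a channel with input $\mathbf A$ and output $(S,Y^L)$. Its alphabets are finite, and it is memoryless because the states are i.i.d. Shannon's coding theorem \cite[Theorem 7.7.1]{CT} states that on such a channel every rate below the mutual information of any given input distribution is achievable. Since $\mathbf A$ is independent of $S$, and $(\mathbf A,S)$ determines $Y^L$, Lemma~\ref{lem:lower} gives
\begin{align*}
I(\mathbf A;S,Y^L)=H(Y^L|S)=\sum_{j=1}^L R_j
\end{align*}
bits per block. Each codeword is a sequence of $\ell$ code trees, so the resulting code is a deterministic feedback code that obeys the peak constraint in every slot. Hence $C\ge\frac1L\sum_j R_j$, and Theorem~\ref{thm} is proved. \hfill$\blacksquare$

\begin{example}
Let $M=5$, $B=2$ and $L=3$. Then \eqref{eq:rec} gives the fractional values $c_2=3/2$ and $c_3=3/4$, but Algorithm~\ref{alg} never uses them. It first probes two directions. After a miss, it splits the other three into a pair and a singleton and tosses a coin. Once a single direction remains, the coin switches that beam on or off. The capacity is $(h(2/5)+2)/3$.
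\end{example}

\begin{remark}
\label{rem:hit}
In \cite{LC22,LC-ITW}, inequality \eqref{eq:hit} is obtained from $\PP(Y_k=1)\le B/M$. This intermediate bound can fail under feedback: for $M=16$ and $B=2$, Algorithm~\ref{alg} has $\PP(Y_2=1)=3/16$. The proof of Lemma~\ref{lem:upper} avoids it by using the set $A_{0^{k-1}}$, which is independent of the state even when the set actually sent is not.
\end{remark}

\begin{remark}
A real peak cost $B_{\rm peak}\ge1$ admits the same inputs as $B=\lfloor B_{\rm peak}\rfloor$, so Theorem~\ref{thm} covers it with this value of $B$. The floor is necessary. For $M=4$, $L=1$ and $B_{\rm peak}=3/2$, the capacity is $h(1/4)$ and not $h(3/8)$. If $0\le B_{\rm peak}<1$, only the empty set can be sent and $C=0$.
\end{remark}

\section{Numerical Example}
\label{sec:num}
Table~\ref{tab} evaluates \eqref{eq:explicit} for $M=16$ and $B=2$. Only the first six slots carry less than one bit. The identity
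\begin{align*}
m_j\,h(B/m_j)=m_j\log m_j-m_{j+1}\log m_{j+1}-B\log B
\end{align*}
makes their entropy terms telescope, and their total shortfall is exactly $11/8$ bits. Thus $C=1-\frac{11}{8L}$ for all $L\ge6$.

\begin{table}[h]
\centering
\caption{Slot rates and capacities for $M=16$, $B=2$.}
\label{tab}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lccccccc}
\toprule
$j$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
\midrule
$m_j$ & 16 & 14 & 12 & 10 & 8 & 6 & 4\\
$R_j$ & 0.544 & 0.643 & 0.738 & 0.826 & 0.906 & 0.969 & 1\\
$C$ for $L=j$ & 0.544 & 0.593 & 0.641 & 0.688 & 0.731 & 0.771 & 0.804\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}
The Li--Caire formula follows from examining one feedback history, the one with no hit so far. A union bound shows how much entropy every strategy must lose on that history, and Algorithm~\ref{alg} loses exactly this much there and nothing elsewhere. Since the bound for each slot holds for all strategies, no early sacrifice can be repaid later. This explains why a greedy rule is optimal in the noiseless model with a uniform direction and a peak cost constraint.

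\end{document}
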